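# Decision Trees for Mastermind: Knuth's Rule Is Asymptotically Optimal for Few or Many Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy rule that minimizes the heaviest branch approximates the optimal multiway decision tree on $N$ entities within a factor $O(\log N)$. On the table of Mastermind with $n$ positions and $k$ colors, this rule is Knuth's minimax strategy, and the factor is $O(n\log k)$. The best previous bound that we know on its number of guesses is $nk$. We show that, as $n\to\infty$, the rule is optimal up to a factor $1+o(1)$ when $k=n^{o(1)}$. The same holds when $k=\omega(n\log n)$ with black pegs only, and when $k=\omega(n^2\log n)$ with black and white pegs. The rule is optimal up to a constant when $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and up to $O(\log n)$ for every $k$. These results hold for the average and for the worst case, however ties are broken.

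## 1 Introduction

A simple way to identify an unknown entity by multi-valued tests is to choose, at every step, the test whose worst outcome leaves the fewest candidates. Chakaravarthy, Pandit, Roy and Sabharwal [1] proved that on every table with $N$ entities, this rule comes within a factor $4\log N$ of the optimal average number of tests. On specially built tables it loses almost that much [2,3]. On natural tables it appears to do far better. The best known instance is Mastermind, where Knuth [4] used the same rule to win the commercial game in five guesses. In this paper, we explain this behavior for Mastermind tables of all sizes.

**Decision Trees for Mastermind - Problem Statement.** The entities are the $N=k^n$ words of length $n$ over $k$ colors. The attributes are the *guesses*, which are words of the same kind. In the *black game*, the answer to a guess is the number of positions in which it matches the unknown word. In the *full game*, the answer also includes the number of white pegs, which count correct colors in wrong positions. We compare the greedy tree with the best decision tree for the same table.

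*Example:* Take the black game with $n=k=2$. The guess $11$ splits the words into $\{22\}$, $\{12,21\}$ and $\{11\}$. One more guess separates the middle part. This greedy tree has depth $2$ and average depth $3/2$. □

The optimal trees have been studied extensively. The case $k=2$ is essentially the coin weighing problem of Erdős and Rényi [5]. For fixed $k$, a non-adaptive list of $(2+o(1))n\log k/\log n$ guesses suffices [6,7,8]. Chvátal [9] found the order of the optimum for $k\le n^{1-\varepsilon}$. Following Doerr et al. [10], Martinsson and Su [11] and Martinsson [12] found it for all $k$. It is $\Theta(n\log k/\log n+\kappa)$, where

$$\kappa=k\ \text{ in the black game},\qquad \kappa=k/n\ \text{ in the full game}.$$

Strategies with $\kappa+O(n\log k)$ guesses were given in [13,14]. All these upper bounds come from random guesses or from strategies designed for the game.

Much less is known about Knuth's rule. Berger, Chute and Stone [15] showed that it makes at most $nk$ guesses. The ratio of [1] becomes $4n\log k$ on these tables, and its refinement by Li, Liang and Mussmann [3] is still polynomial in $n$.

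We prove that the rule makes at most $\kappa+O(n\log k)$ guesses for all $n$ and $k$. When $k=o(n)$, it makes at most $(2+o(1))n\log k/\log(n/k)$ guesses. This gives the following approximation ratios in both games, as $n\to\infty$.

| Number of colors | Ratio of Knuth's rule |
|---|---|
| $k=n^{o(1)}$ | $1+o(1)$ |
| $k\le n^{\theta}$, for fixed $\theta<1$ | at most $1/(1-\theta)+o(1)$ |
| $\kappa\ge n\log n$ | $O(1)$ |
| $\kappa=\omega(n\log n)$ | $1+o(1)$ |
| arbitrary | $O(\log n)$, which is $O(\log\log N)$ |

The first line remains true when the unknown word comes from an arbitrary list of at least $2^{n^{1-o(1)}}$ words.

The analysis has two main parts. The first shows that every large set of words, whatever its structure, has a guess whose heaviest branch holds only about a $\sqrt{k/n}$ fraction of the set. We use a high moment together with the Fourier method of Halász [16]. Rao and Yehudayoff [17] proved anti-concentration results of this kind for large subsets of the binary cube.

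The second part concerns sets that no guess splits well. Treating balanced and unbalanced nodes separately is an idea from [3]. The analyses in [1,3] pay for each unbalanced stretch of the tree anew, and this is the source of their logarithmic loss. We pay for all such stretches on a path together. We show that a set which no guess splits well answers every guess almost as a single partial word would. The exact optimality of the greedy choice then forces it to keep trying new colors, apart from steps that can be charged to a shrinking set of exceptional words.

A ratio of $1+o(1)$ also needs a lower bound with the correct constant. For few colors, counting leaves falls short by a factor of two even in the black game, a gap discussed in [11,12]. We therefore include a self-contained proof of the bound we need.

Our results do not decide whether the rule is optimal up to a constant when $k$ is close to $n$. For $k=n$, we lower the bound on its number of guesses from $n^2$ to $O(n\log n)$, while the optimum is $\Theta(n)$. In the full game, this logarithmic gap persists for $n\le k\le n^2$. We also do not know whether the factor $1/(1-\theta)$ is necessary.

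## 2 Preliminaries

Throughout, $k\ge2$, $[k]=\{1,\dots,k\}$, $N=k^n$, and $\log$ has base 2. For a word $x\in[k]^n$ and a color $c$, let $n_c(x)$ be the number of positions of $x$ with color $c$. For a guess $q\in[k]^n$, define

$$b(q,x)=|\{i:q_i=x_i\}|,\qquad m(q,x)=\sum_{c\in[k]}\min\{n_c(q),n_c(x)\}.$$

The *answer* of $x$ to $q$ is $b(q,x)$ in the black game and $(b(q,x),m(q,x))$ in the full game. The number of white pegs is $m-b$.

A *decision tree* for a set $E\subseteq[k]^n$ has a guess at each internal node and one branch for each answer that can occur there. Guesses need not lie in $E$. Each leaf is reached by exactly one word of $E$. We write $L(v)$ for the set of words that reach a node $v$. The largest and the average path length of a word are denoted $\mathrm{depth}(T)$ and $\mathrm{avg}(T)$. Thus $|E|\cdot\mathrm{avg}(T)$ is the cost studied in [1].

A *partial word* is an element $z$ of $([k]\cup\{*\})^n$. Positions with $z_i=*$ are *open*, and the others are *fixed*. A word *agrees* with $z$ if it equals $z$ at all fixed positions. We define $n_c(z)$, $b(q,z)$ and $m(q,z)$ by the formulas above, so that stars contribute nothing.

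*Remark:* The board game requires the identified word to be played at the end. This adds at most one guess, and we ignore it.

## 3 Greedy Algorithm

We use the terminology of [1]. A guess $q$ partitions a set $R$ of words according to their answers. One largest part is the *heavy branch*, and $q$ *covers* the words of $R$ outside it. Let $\Gamma(R)$ be the largest number of words of $R$ that a guess covers.

At a node $v$ with $|L(v)|\ge2$, the greedy algorithm picks any guess that covers $\Gamma(L(v))$ words, and recurses on each part. Knuth's strategy is this algorithm in the full game, with a particular way of breaking ties.

Let $\widetilde T$ be any greedy tree for $[k]^n$. Let $T^*$ be a tree of minimum average depth for the same game, and put

$$\rho=\mathrm{depth}(\widetilde T)/\mathrm{avg}(T^*).$$

This quantity bounds the approximation ratio for both the average and the worst case. The following theorems hold in both games, and limits are taken as $n\to\infty$.

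**Theorem 1.**
*(a) If $k=o(n)$, then $\rho\le(1+o(1))\log n/\log(n/k)$. In particular, $\rho=1+o(1)$ if $k=n^{o(1)}$.*

*(b) If $\kappa\ge n\log n$, then $\rho=O(1)$. If $\kappa=\omega(n\log n)$, then $\rho=1+o(1)$.*

*(c) For all $n,k\ge2$, we have $\rho=O(\log n)$, with an absolute constant.*

**Theorem 2.**
*(a) For all $n\ge1$ and $k\ge2$, we have $\mathrm{depth}(\widetilde T)\le\kappa+26\,n\log k$.*

*(b) If $k=o(n)$, then $\mathrm{depth}(\widetilde T)\le(2+o(1))\,n\log k/\log(n/k)$.*

**Theorem 3.** *Let $k=n^{o(1)}$, and let $E\subseteq[k]^n$ satisfy $\log|E|\ge n^{1-o(1)}$. Then the depth of every greedy tree for $E$ and the minimum average depth of a tree for $E$ are both $(2+o(1))\log|E|/\log n$.*

## 4 Analysis of the Greedy Algorithm: Proof of Theorems 1–3

We first record two simple facts.

**Proposition 1.** *Every tree $T$ for $E$ has $\mathrm{avg}(T)\ge\log|E|/(2\log(n+1))$.*

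*Proof.* A node has at most $(n+1)^2$ children, so this is the entropy bound for prefix codes. □

Call a set $R$ *stalled* if $|R|\ge2$ and $\Gamma(R)\le|R|/25$. Given a root-to-leaf path in a greedy tree, call a node $v$ on it *slow* if $L(v)$ is stalled and the path continues into the heavy branch of $v$.

**Proposition 2.** *A root-to-leaf path in a greedy tree for $E$ has at most $18\log|E|$ internal nodes that are not slow.*

*Proof.* Each such node multiplies the number of candidates by at most $24/25$. So there are at most $25\ln|E|\le18\log|E|$ of them. □

The theorems follow from five lemmas, which are proved in later sections. The first handles large sets (Section 5).

**Lemma 1.** *Let $r,s$ be positive integers with $t=rs\le n$, and let $R\subseteq[k]^n$ be nonempty. In either game, some guess has a heavy branch of size $\beta|R|$, where*

$$\beta^{r+1}\le\Big(\frac ks\Big)^{r/2}+\frac{2^r\binom nt k^t}{|R|}.$$

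The next two count slow nodes (Sections 6 and 7).

**Lemma 2.** *In the black game, a root-to-leaf path in a greedy tree for any nonempty $E\subseteq[k]^n$ has at most $k+3\min(n,k)\log k+2\log|E|$ slow nodes.*

**Lemma 3.** *In the full game, the following hold.*

*(a) If $k\le n$, then no set is stalled.*

*(b) For every $k$, a root-to-leaf path in a greedy tree for $[k]^n$ has at most $k/n+10\ln N+1$ slow nodes.*

The last two apply to arbitrary trees in either game (Section 8).

**Lemma 4.** *If $|E|\ge2$ and a tree for $E$ has average depth $\tau$, then*

$$\ln|E|-\ln\binom{n+k-1}{n}\le\frac\tau2\ln\Big(\pi e\Big(\frac{n^2\ln k}{\tau}+\frac16\Big)\Big).$$

**Lemma 5.** *Every tree $T$ for $[k]^n$ has $\mathrm{avg}(T)\ge\frac n{n+1}\kappa-2$ and $\mathrm{depth}(T)\ge\kappa-2$.*

*Proof of Theorem 2.* For (a), add the bound of Proposition 2 to that of Lemma 2 or Lemma 3(b). The totals are at most $k+23n\log k$ and $k/n+26n\log k$, respectively.

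For (b), we derive a bound for any nonempty $E$ when $k\le n$. Choose $r,s$ with $rs\le n$ and $r\log(s/k)>2$, and put

$$N_0=2^r\binom n{rs}k^{rs}(s/k)^{r/2}.$$

At a node with at least $N_0$ words, Lemma 1 shows that the greedy guess satisfies $\beta^{r+1}\le2(k/s)^{r/2}$. So each such node lowers the logarithm of the number of candidates by at least $(r\log(s/k)-2)/(2r+2)$.

Once fewer than $N_0$ words remain, the rest of the path lies in a greedy tree for those words. We bound its length by Proposition 2 together with Lemma 2 or Lemma 3(a). Hence every greedy tree for $E$ has depth at most

$$\frac{(2r+2)\log|E|}{r\log(s/k)-2}+O(\log N_0+k\log k).\tag{1}$$

Now let $E=[k]^n$ and $k=o(n)$. Take $r=\lceil\log(n/k)\rceil$ and $s=\lfloor n/r^3\rfloor$. Then $r\to\infty$ and $\log(s/k)=(1-o(1))\log(n/k)$, so the first term of (1) is the claimed bound. Since $rs\le n/r^2$ and $r=O(\log n)$,

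$$\log N_0\le\frac n{r^2}\log(er^2k)+O(r^2)=o\Big(\frac{n\log k}{r}\Big).$$

Finally, $k\log k=o(n\log k/r)$, because $kr/n\to0$. □

*Proof of Theorem 1.* Let $\tau=\mathrm{avg}(T^*)$.

(a) Apply Lemma 4 with $E=[k]^n$. The binomial coefficient is at most $(n+1)^k$, and also at most $2^{n+k}$. Use the first bound for $k\le\sqrt n$ and the second for $\sqrt n<k\le n$. This shows that the left side is $(1-o(1))n\ln k$.

By Proposition 1, $n^2\ln k/\tau\le2n\ln(n+1)$. So the right side is at most $(\frac12+o(1))\tau\ln n$. Therefore $\tau\ge(2-o(1))n\log k/\log n$, and Theorem 2(b) gives the claim.

(b) Lemma 5 and $\tau\ge1$ give $\kappa\le6\tau$. If $n$ and $\kappa$ both tend to infinity, Lemma 5 gives $\kappa\le(1+o(1))\tau$. Since $k\le n\kappa$,

$$n\log k\le2n\log n+n\log(\kappa/n).$$

The right side is $O(\kappa)$ if $\kappa\ge n\log n$, and $o(\kappa)$ if $\kappa=\omega(n\log n)$. Now apply Theorem 2(a).

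(c) We have $\kappa\le6\tau$, and Proposition 1 gives $n\log k\le2\tau\log(n+1)$. Apply Theorem 2(a) again. □

*Proof of Theorem 3.* Let $h=\log|E|\le n\log k$. In (1), take $r=\lceil\log n\rceil$ and $s=\lfloor h/r^4\rfloor$. Then $rs\le n$ and $\log(s/k)=(1-o(1))\log n$. Also,

$$\log N_0\le rs\log(nk)+O(r^2)=O(h/r^2),$$

and $k\log k=n^{o(1)}$. So the greedy depth is at most $(2+o(1))h/\log n$.

In Lemma 4, the left side is at least $\ln|E|-k\ln(n+1)=(1-o(1))\ln|E|$. Proposition 1 gives $n^2\ln k/\tau\le n^{1+o(1)}$. Hence every tree for $E$ has $\tau\ge(2-o(1))h/\log n$. □

*Remark:* By Theorem 2(a) and Lemma 5, the worst-case ratio also tends to $1$ when $n$ is fixed and $k\to\infty$. With four positions, as in the commercial game, Knuth's strategy makes $k/4+O(\log k)$ guesses in the worst case.

## 5 Bound on the Heaviest Branch

We now prove Lemma 1. Answers in the full game refine those in the black game, so it suffices to treat the black game.

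Choose $q$ uniformly from $[k]^n$ and $x^0,\dots,x^r$ uniformly from $R$, all independently. Let $\beta(q)$ be the fraction of $R$ in the heavy branch of $q$. Then

$$\mathbb E\,\beta(q)^{r+1}\le\Pr[b(q,x^0)=\dots=b(q,x^r)].\tag{2}$$

For a position $i$ and a color $c$, let $u(i,c)\in\mathbb Z^r$ have $j$-th entry $\mathbf 1[x^j_i=c]-\mathbf 1[x^0_i=c]$. The event in (2) says that $\sum_iu(i,q_i)=0$. Note that $\sum_cu(i,c)=0$ for every $i$.

Call the tuple $(x^0,\dots,x^r)$ *degenerate* if there are a nonzero $\lambda\in\mathbb R^r$ and a set $S$ of $t$ positions such that $\langle\lambda,u(i,c)\rangle=0$ for all $i\notin S$ and all $c$.

**Claim 1:** The tuple is degenerate with probability at most $2^r\binom ntk^t/|R|$.

*Proof.* Represent each word by its indicator vector in $\{0,1\}^{[n]\times[k]}$. Given $\lambda$ and $S$, let $j$ be the last index with $\lambda_j\ne0$. On the positions outside $S$, the vector of $x^j$ lies in the affine hull of the vectors of $x^0,\dots,x^{j-1}$.

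A point in an affine space of dimension $d$ is determined by some fixed set of $d$ coordinates. So this hull contains at most $2^{j-1}$ zero-one vectors. For given $x^0,\dots,x^{j-1}$, at most $\binom ntk^t2^{j-1}$ words $x^j$ therefore have this property for some $S$. Summing over $1\le j\le r$ proves the claim. □

**Claim 2:** For a fixed tuple that is not degenerate, $\Pr_q[\sum_iu(i,q_i)=0]\le(k/s)^{r/2}$.

*Proof.* We select $t$ distinct positions, and for each selected position $i$ a vector $v_i=u(i,c)-u(i,c')$. The vectors will form $s$ bases $B_1,\dots,B_s$ of $\mathbb R^r$.

Suppose fewer than $t$ positions have been selected. Take $\lambda\ne0$ orthogonal to the basis under construction. As the tuple is not degenerate, some unused position $i$ has $\langle\lambda,u(i,c)\rangle\ne0$ for some $c$. These inner products sum to zero over $c$, so two of them differ. The corresponding difference $v_i$ extends the basis under construction.

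Let $\phi_i(\theta)=\frac1k\sum_c\exp(2\pi\mathrm i\langle u(i,c),\theta\rangle)$, and let $\|y\|$ be the distance from $y$ to the nearest integer. We have $|\cos\pi y|\le1-4\|y\|^2$. For a selected position, pairing the terms of $c$ and $c'$ gives

$$|\phi_i(\theta)|\le1-\frac2k+\frac2k|\cos\pi\langle v_i,\theta\rangle|\le\psi(\langle v_i,\theta\rangle),\qquad\text{where }\psi(y)=e^{-8\|y\|^2/k}.$$

By Fourier inversion and Hölder's inequality, the probability is at most

$$\int_{[0,1]^r}\prod_i|\phi_i(\theta)|\,d\theta\le\prod_{l=1}^s\Big(\int_{[0,1]^r}\prod_{v\in B_l}\psi(\langle v,\theta\rangle)^s\,d\theta\Big)^{1/s}.$$

A nonsingular integer matrix preserves the uniform measure on the torus. So each inner integral equals $(\int_0^1\psi(y)^s\,dy)^r$, which is at most $(\pi k/(8s))^{r/2}$. □

The two claims bound the right side of (2). Some guess does at least as well as the average, and Lemma 1 follows. □

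## 6 Structure of Stalled Sets

Let $R$ be stalled, in either game, and write $\Gamma=\Gamma(R)$. Every guess has a *heavy answer*, which is given by all but at most $\Gamma$ words of $R$.

Define the *center* $z$ of $R$ as follows. If more than half of the words of $R$ have the same color at position $i$, let $z_i$ be that color. Otherwise, let $z_i=*$. Call a color $c$ *active* in a guess $q$ if $n_c(q)>n_c(z)$. The definitions of $b$ and $m$ give the following.

**Observation 1:** Let $x$ agree with $z$. Then $b(q,x)=b(q,z)$ if and only if $x$ matches $q$ at no open position. Also, $m(q,x)=m(q,z)$ if and only if no open position of $x$ has a color that is active in $q$.

**Lemma 6.** *Let $R$ be stalled, with center $z$.*

*(a) The heavy answer to every guess is the answer of $z$.*

*(b) At most $2\Gamma$ words of $R$ disagree with $z$.*

*(c) The number $D$ of open positions satisfies $1\le D\le\min(n,k)$.*

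*Proof.* Let $h(q)$ be the black count in the heavy answer to $q$. Suppose $q$ and $q'$ differ only at position $i$, where they have colors $c$ and $c'$. All but at most $2\Gamma<|R|/2$ words of $R$ satisfy

$$\mathbf 1[x_i=c']-\mathbf 1[x_i=c]=h(q')-h(q).$$

If the right side is $1$, then $z_i=c'$. If it is $-1$, then $z_i=c$. If it is $0$, then $z_i\notin\{c,c'\}$. In every case it equals $b(q',z)-b(q,z)$. Hence $h(q)=b(q,z)+\sigma$, for an integer $\sigma$ that does not depend on $q$.

*Part (b).* Form a random guess as follows. Independently at each fixed position $i$, play $z_i$ with probability $1/2$, and otherwise play some prescribed different color. Fill the open positions arbitrarily.

Suppose $x$ disagrees with $z$ at $i$. That position contributes $-1$ to $b(q,x)-b(q,z)$ if $q_i=z_i$, and at least $0$ otherwise. Conditioning on the other positions, we see that $b(q,x)-b(q,z)\ne\sigma$ with probability at least $1/2$. Thus every disagreeing word is covered with probability at least $1/2$. No guess covers more than $\Gamma$ words, so (b) follows.

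*The black count and part (c).* Now take $q$ uniformly at random. For an agreeing word $x$, the difference $b(q,x)-b(q,z)$ is binomial with parameters $D$ and $1/k$. Let $p_j$ be the probability that it equals $j$. At least $23|R|/25$ words agree with $z$, and each guess covers at most $|R|/25$ words. So $p_\sigma\ge22/23$.

On the other hand, $p_j\le1/2$ for every $j\ne0$. For $j=D\ge1$, this holds because $p_D=k^{-D}$. For $0<j<D$, we have

$$p_{j-1}p_{j+1}=p_j^2\,\frac{j(D-j)}{(j+1)(D-j+1)}\ge p_j^2/4,$$

and hence $p_{j-1}+p_{j+1}\ge p_j$. Therefore $\sigma=0$, which proves (a) for the black count.

Moreover, $(1-1/k)^D=p_0>1/2$ gives $D\le k$. More than one word agrees with $z$, so $D\ge1$. This proves (c).

*The count $m$ in the full game.* Let $A(q)$ be the set of agreeing words of $R$ that have, at some open position, a color active in $q$. Suppose $|A(q)|\le2\Gamma$. By (b) and Observation 1, at least $|R|-4\Gamma>|R|/2$ words satisfy $m(q,x)=m(q,z)$. So $m(q,z)$ is the heavy value, and $q$ covers all of $A(q)$. We have shown that

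$$|A(q)|\le2\Gamma\quad\Longrightarrow\quad m(q,z)\text{ is the heavy value and }|A(q)|\le\Gamma.\tag{3}$$

For each color $c$, at most $\Gamma$ agreeing words have $c$ at an open position, because the black count of the constant guess $cc\cdots c$ covers them. In particular, $|A(q)|\le\Gamma$ for constant guesses.

Changing one position of a guess creates at most one new active color, and so increases $|A(q)|$ by at most $\Gamma$. By induction on the number of changed positions, (3) applies to every guess. This completes (a). □

If $R=L(v)$, then a guess made at a proper ancestor of $v$ is constant on $R$ and covers nothing. We call such a guess *earlier*. Lemma 6(a) and Observation 1 give the following.

**Observation 2:** Let $R=L(v)$ be stalled, let $x\in R$ agree with its center, and let $q$ be an earlier guess. Then $x$ matches $q$ at no open position. In the full game, moreover, no open position of $x$ has a color that is active in $q$.

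## 7 Bound on the Slow Nodes

One would like to say that every slow node eliminates the colors that it tries. This can fail, because a word that disagrees with the center can offset a match at an open position by a miss at a fixed one. The center can also change along a path. We handle these two issues differently in the two games.

### 7.1 The Black Game

We prove Lemma 2. Fix a path, and let $R_1\supset R_2\supset\dots\supset R_J$ be the sets at its slow nodes. We may assume $J\ge1$. Let $q^j$ be the greedy guess for $R_j$, and let $z^j$ be the center of $R_j$. By Lemma 6(a), any guess $q$ covers $x\in R_j$ exactly when $b(q,x)\ne b(q,z^j)$.

The next two claims use the optimality of the greedy choice, first at the fixed positions and then at the open ones.

**Claim 3:** Let $y$ be obtained from $z^j$ by replacing any set of its entries by stars. Then $q^j$ covers at least half of the words of $R_j$ that disagree with $y$.

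*Proof.* Start from $q^j$, and randomize the fixed positions of $y$ as in the proof of Lemma 6(b). For a word that agrees with $y$, the difference $b(q,x)-b(q,z^j)$ does not change. So the same agreeing words are covered. Each word that disagrees with $y$ is covered with probability at least $1/2$. If $q^j$ covered fewer than half of these words, some modified guess would cover more words than $q^j$. □

**Claim 4:** If position $i$ is open in $z^j$, then at least $|R_j|/(2k)$ words of $R_j$ have the color $q^j_i$ at position $i$.

*Proof.* Let $c=q^j_i$, and let $W$ be the number of these words. For each color $d$, let $U_d$ and $C_d$ be the numbers of uncovered and covered words with $x_i=d$.

Replace $c$ by $d\ne c$ at position $i$ of the guess. The $U_d$ words become covered. A covered word can become uncovered only if $x_i\in\{c,d\}$. By the optimality of $q^j$, we get $U_d\le C_d+W$. This inequality also holds trivially for $d=c$. Summing over $d$ gives $kW\ge|R_j|-2\Gamma(R_j)\ge|R_j|/2$. □

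We next show that at most slow nodes, the fixed entries of the center are never revised afterwards. Put $g(j)=\log|R_j|+j/2$. Call $j$ *stable* if $g(l)>g(j)$ for all $l$ with $j<l\le J$. Let $S$ be the number of stable indices.

**Claim 5:** $J\le S+2\log|E|$.

*Proof.* The first stable index is the last minimizer of $g$, so its value is at most $g(1)$. After a stable index $j<J$, the next one is the last minimizer of $g$ on $\{j+1,\dots,J\}$. Its value is at most $g(j+1)\le g(j)+1/2$. Since $J$ is stable, $g(J)-g(1)\le(S-1)/2$. On the other hand, $g(J)-g(1)\ge(J-1)/2-\log|E|$. □

**Claim 6:** Let $j$ be stable and $j\le l\le J$. The fraction of $R_l$ that disagrees with $z^j$ is at most $\frac2{25}2^{-(l-j)/2}$. In particular, $z^l$ equals $z^j$ at all fixed positions of $z^j$.

*Proof.* We show by induction on $l$ that at most $\frac2{25}2^{-(l-j)}|R_j|$ words of $R_l$ disagree with $z^j$. For $l=j$, this is Lemma 6(b).

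Suppose it holds for $l$. Stability gives $|R_l|\ge2^{-(l-j)/2}|R_j|$, so the stated bound on the fraction holds for $l$. That fraction is below $1/2$. Hence every fixed entry of $z^j$ is also an entry of $z^l$.

We may therefore apply Claim 3 to $R_l$ with $y=z^j$. If $l<J$, the set $R_{l+1}$ lies in the heavy branch of $q^l$. So the number of disagreeing words is at least halved. □

By Claim 6, the centers at the stable indices form a chain, in which each extends the previous one. By Lemma 6(c), they take at most $\min(n,k)$ distinct values, and some position $i$ is open in all of them.

For each value, discard the first $\lceil2\log k\rceil$ stable indices with that center, or all of them if there are fewer. This discards at most $3\min(n,k)\log k$ indices.

Let $l$ be a remaining stable index. Apply Claim 6 with the first stable index that has the same center. It shows that at most a fraction $2/(25k)<1/(2k)$ of $R_l$ disagrees with $z^l$. By Claim 4, some word of $R_l$ that agrees with $z^l$ has the color $q^l_i$ at position $i$. By Observation 2, no earlier guess had this color at position $i$.

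So the remaining indices use distinct colors at position $i$, and there are at most $k$ of them. Thus $S\le k+3\min(n,k)\log k$, and Claim 5 completes the proof of Lemma 2. □

### 7.2 The Full Game

We prove Lemma 3. The argument of Claim 3 is no longer available, because a fixed position can now be used to test a color through the white pegs. We begin with a packing fact.

**Claim 7:** Let $R$ be stalled with center $z$, and let $C$ be a set of colors with $\sum_{c\in C}(n_c(z)+1)\le2n$. At most $3\Gamma(R)$ agreeing words of $R$ have a color of $C$ at an open position.

*Proof.* For each $c\in C$, form a group of $n_c(z)+1$ copies of $c$. As $z$ has an open position, each group has size at most $n$. Merge groups as long as some two have total size at most $n$. At most three groups remain, since four would have total size above $2n$.

Pad each group arbitrarily to obtain a guess. Every color of $C$ is active in one of these guesses. By Lemma 6(a) and Observation 1, together they cover all the words in question. □

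If $k\le n$, we may take $C=[k]$. Then at most $3\Gamma(R)$ words agree with $z$, and at most $2\Gamma(R)$ disagree. This contradicts $\Gamma(R)\le|R|/25$ and proves Lemma 3(a).

For part (b), consider a slow node on a path in a greedy tree for $[k]^n$. Let $R$ be its set, $z$ its center, $D$ the number of open positions, and $\Gamma=\Gamma(R)$.

Call a color *fresh* if it occurs in no earlier guess, and let $f$ be the number of fresh colors. Replacing one fresh color by another, at any single position of a word, changes no earlier answer. So $R$ is closed under such replacements.

Call a word of $R$ *regular* if it agrees with $z$ and has no color of $z$ at an open position. Let $I$ be the set of the other words of $R$. Apply Claim 7 to the colors of $z$. Together with Lemma 6(b), it gives

$$|I|\le5\Gamma\le|R|/5.\tag{4}$$

**Claim 8:** No color of $z$ is fresh. The regular words are exactly the $f^D$ words obtained by filling the open positions of $z$ with fresh colors.

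*Proof.* A color that is neither fresh nor in $z$ is active in some earlier guess. By Observation 2, regular words therefore have only fresh colors at open positions.

At an open position, at least $4/5$ of the words of $R$ have a fresh color, but no color has a majority. So $f\ge2$. At every position, the fresh colors are equally frequent, and hence none of them has a majority. This proves the first assertion. The second follows because a regular word exists and $R$ is closed under replacing fresh colors. □

Let $a$ be the number of distinct fresh colors in the greedy guess, and let $w=(n-a)/n$. Call the node *wasteful* if $w>0$.

**Claim 9:** At a wasteful node, the greedy guess covers at least $w|I|/10$ words of $I$. Moreover, $|I|\ge f^{D-1}/2$.

*Proof.* By Lemma 6(a), Observation 1 and Claim 8, a guess covers a regular word exactly when they share a fresh color. So a guess with $u$ distinct fresh colors covers

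$$\varphi(u)=f^D-(f-u)^D$$

regular words. By (4), we have $\Gamma\le|R|/25\le f^D/20$. Taking $u=\min(n,f)$ shows that $f>n$ and $(1-n/f)^D\ge1/2$. Hence, with $\Lambda=Df^{D-1}$, the derivative of $\varphi$ on $[0,n]$ lies between $\Lambda/2$ and $\Lambda$.

Suppose the greedy guess covers $M$ words of $I$. Comparing it with a guess of $n$ distinct fresh colors gives $\Gamma=\varphi(a)+M\ge\varphi(n)$. So $M\ge(n-a)\Lambda/2$, which proves the second assertion. It also gives

$$\Gamma\le a\Lambda+M\le\frac{n+a}{n-a}M\le\frac{2M}w.$$

By (4), $M\ge w\Gamma/2\ge w|I|/10$. □

**Claim 10:** Consider two successive wasteful nodes on the path, and use primes for the later one. Then $|I'|\le(1-w/10)|I|$.

*Proof.* Suppose first that $z'=z$. Regularity depends only on the center, so $I'=I\cap R'$. The path enters the heavy branch at the first node, and Claim 9 gives the bound.

Now suppose that $z_i\ne z'_i$ for some $i$. We count the words that are regular at both nodes.

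- If $z_i$ and $z'_i$ are both colors, there are none.
- If $z'_i=*$, there are none either. Such a word has the color $z_i$ at position $i$, and this color would have to be fresh at the later node. By Claim 8, it is not fresh even at the first node.
- If $z_i=*$, there are at most $f^{D-1}$, since the color at one open position is prescribed. By Claim 9, this is at most $2|I|$.

Every other word of $R'$ that is regular at the later node lies in $I$. So $R'$ has at most $3|I|$ regular words. By (4), $|I'|$ is at most a quarter of this number. Thus $|I'|\le\frac34|I|\le(1-w/10)|I|$. □

At every wasteful node, $1\le|I|\le N$. By Claim 10, the values $w$ at all wasteful nodes but the last sum to at most $10\ln N$. The last contributes at most $1$.

A color stops being fresh once it is played, so the values $a$ sum to at most $k$ over the slow nodes. Each slow node satisfies $1=a/n+w$. Hence there are at most $k/n+10\ln N+1$ slow nodes, which proves Lemma 3(b). □

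## 8 Bounds on the Optimal Tree

### 8.1 Few Colors

We prove Lemma 4. Bounding the entropy of an answer through its variance is the classical argument for non-adaptive strategies [5,18]. In an adaptive tree, a single answer can have large variance, so we bound the total variance over the tree. The combination of Pinsker's inequality with Cauchy–Schwarz used for this is in the style of Russo and Van Roy [19].

Entropies are in nats. We use two standard facts [20]:

- An integer-valued random variable $Y$ satisfies $H(Y)\le\frac12\ln\big(2\pi e(\mathrm{Var}\,Y+\frac1{12})\big)$.
- If two distributions give some event probabilities that differ by $\delta$, then their relative entropy is at least $2\delta^2$.

Partition $E$ according to the vector $(n_c(x))_{c\in[k]}$. There are at most $\binom{n+k-1}n$ classes. Restrict the tree to each class by deleting the nodes that no word of the class reaches. This gives a forest with the same path lengths. Within a class, $m(q,x)$ depends only on $q$, so the nodes of the forest branch on the black count alone.

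For a node $v$ of the forest, let $\mu_v=|L(v)|/|E|$, and let $X$ be uniform in $L(v)$. If $v$ is internal and has guess $q$, let $Y_v=b(q,X)$. Double counting and the chain rule for entropy give

$$\sum_v\mu_v=\tau,\qquad\sum_v\mu_vH(Y_v)\ge\ln|E|-\ln\binom{n+k-1}n,\tag{5}$$

where the sums run over internal nodes.

Define $\Phi(v)=\sum_iH(X_i)$. It is at most $n\ln k$ at a root and is zero at a leaf. Its expected decrease from $v$ to the child containing $X$ is the sum of mutual informations $\sum_iI(X_i;Y_v)$. Put

$$\delta_i=\Pr[X_i=q_i\mid Y_v]-\Pr[X_i=q_i].$$

Then $\sum_i\delta_i=Y_v-\mathbb EY_v$. By the second fact and Cauchy–Schwarz,

$$\sum_iI(X_i;Y_v)\ge2\,\mathbb E\sum_i\delta_i^2\ge\frac2n\mathrm{Var}\,Y_v.$$

Multiply by $\mu_v$ and sum over the internal nodes. The left side telescopes, and we obtain

$$\sum_v\mu_v\mathrm{Var}\,Y_v\le\tfrac12n^2\ln k.$$

By the first fact and the concavity of the logarithm,

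$$\sum_v\mu_vH(Y_v)\le\frac\tau2\ln\Big(2\pi e\Big(\frac{n^2\ln k}{2\tau}+\frac1{12}\Big)\Big).$$

Together with (5), this proves Lemma 4. □

### 8.2 Many Colors

We prove Lemma 5, which is trivial for $\kappa<2$. Let $t$ be an integer with $0\le t\le\kappa-2$. We show that at most a fraction $(t/\kappa)^n$ of the words have path length at most $t$. Let $x$ be such a word.

In the black game, at least two colors are never tried at position $i$ along the path of $x$. The color $x_i$ is not among them, since otherwise replacing it by another untried color would give a second word with the same answers. Encode $x$ by recording, for each $i$, the index of the first guess that matches $x$ at $i$. Given the tree, this code determines the answers one after another, and hence determines $x$. So there are at most $t^n$ such words.

In the full game, at least two colors occur in no guess on the path. For the same reason, neither they nor any other unplayed color occurs in $x$. For each $i$, record the index of the first guess that contains the color $x_i$, and a position where that guess has it. Colors not yet played contribute to neither $b$ nor $m$, so the code again determines the answers one after another. There are at most $(nt)^n$ such words.

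In both games, the fraction is at most $(t/\kappa)^n<1$. Taking $t=\lfloor\kappa\rfloor-2$ gives the bound on the depth. Finally,

$$\mathrm{avg}(T)\ge\sum_{t=0}^{\lfloor\kappa\rfloor-2}\big(1-(t/\kappa)^n\big)\ge\kappa-2-\int_0^\kappa(t/\kappa)^n\,dt=\frac n{n+1}\kappa-2.\qquad\square$$
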